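# Knife-edge fishing under uncertain heterogeneity: a sharp optimality threshold and a limiting logarithmic selectivity law

Claude

*Autonomous unpublished manuscript*

**Abstract**

Classical fisheries theory favors knife-edge selectivity, in which each type of fish is taken entirely at one date. This paper determines when that rule survives uncertainty about the heterogeneity of the stock. We consider a single cohort with size-dependent, density-independent mortality and a power utility of landings. The selectivity is fixed before the season, and the trait distribution may be distorted at a Kullback–Leibler cost with weight $\mu$. A knife-edge plan is shown to be robustly optimal exactly when it solves an associated transport problem and generates a consumer surplus of at most $\mu$ per unit of the cohort. Two further results concern the case without harvesting costs or terminal utility, for smooth growth curves ordered by the trait. Under a single-crossing condition, there is a threshold $\mu_c$ at and above which the unique optimal plan is knife-edge. Below it, all knife-edge plans are suboptimal and the minimax equality fails. As $\mu\to0$, for benchmarks including the uniform and unimodal beta distributions, optimal selectivity fades like $\sqrt\mu$ on the sizes relevant to the worst case. Its leading profile is an explicit logarithmic curve, and its gain over nonselective fishing is found with the exact constant.

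**Keywords**

Robust control; heterogeneity; size-dependent mortality; selectivity; optimal transport; sub-Gaussian distribution

# 1. Introduction

## 1.1 Research background

How selectively a stock should be fished is a basic question of fisheries management. Beverton and Holt [1] showed that the yield of a cohort is largest when it is taken at a critical age, and Reed [2] obtained a related concentration result for nonlinear population models. Threshold rules remain central in recent work on size-structured models with known coefficients [3,4]. Proponents of balanced harvesting have argued, mainly on ecological grounds, that fishing should instead be spread over sizes [5].

A selective rule relies on the size distribution, which is poorly known in practice. Yoshioka [6] modeled this situation with a continuum of growth curves whose distribution can be distorted at an entropic cost, following multiplier robust control [7]. The harvest in [6] is nonselective, so the state is one-dimensional. Size-dependent mortality was left for future work, because the minimization over distortions might become intractable or ill posed. It was also observed there that the payoff need not be convex in the distortion, so that a saddle point may not exist.

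Related studies treat size spectra with time-inconsistent preferences [8] and unstructured stocks under ambiguity [9]. To our knowledge, the optimal selectivity under uncertain heterogeneity has not been determined.

## 1.2 Research objective and contribution

We let both fishing and natural mortality depend on size. The composition of the stock then changes through the season, and the control becomes a kernel from traits to harvest dates. The plan is fixed in advance, and the distortion acts on the initial composition. The results are as follows.

1. The min–max value is an explicit minimization over a single price path (**Proposition 1**).
2. Robust optimality of a knife-edge plan has a necessary and sufficient condition, with harvesting costs and a linear terminal utility included (**Theorem 1**).
3. Without those two terms, and for ordered growth curves with single crossing, this condition holds exactly on a half-line $\mu\ge\mu_c$. The best knife-edge guarantee is computed for every $\mu$ (**Theorem 2**).
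4. Without those two terms, for ordered growth curves and a benchmark with a power law at the smallest trait, the gain from selectivity and the leading profile of all optimal plans are found as $\mu\to0$ (**Theorem 3**).

The mechanism is that a knife-edge plan supplies each date from one size class. A small gap in the size distribution then empties the market on some dates, which is costly under a concave utility. Mixing sizes insures against such gaps.

Several ingredients are known. Hedging ambiguity by randomization goes back to Raiffa [10]. With a known distribution, our problem is a log-supermodular assignment model of the kind in [11], and our dual functional resembles the one for moment measures [12]. The proofs use the convexification of Aumann and Perles [13], the lattice argument of Topkis [14], the duality between entropy and sub-Gaussian bounds [15], and Descartes' rule of signs [16].

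**Section 2** formulates the model, **Section 3** states the results, **Section 4** applies them to the parameters of [6], and **Section 5** concludes. All proofs are in **Appendix A**.

# 2. Mathematical model

## 2.1 Resource dynamics

### 2.1.1 Growth dynamics

The season is $I=[t_0,T]$. A fish with trait $u\in[0,1]$ has weight $X_t(u)$, a positive continuous function of $(t,u)$. The main example is the logistic family of [6]:

$$X_t(u)=K(u)\left[1+\left(K(u)/x_0-1\right)e^{-r(u)t}\right]^{-1}.\tag{1}$$

### 2.1.2 Population dynamics

The cohort has size $n$ at time $t_0$. Natural mortality is a continuous function $R\ge0$ of the weight, and the survival probability is

$$S_t(u)=\exp\Big(-\int_{t_0}^tR(X_s(u))\,ds\Big).$$

A *plan* is a Markov kernel $\pi(dt|u)$ from $[0,1]$ to $I\cup\{\partial\}$. It gives the date at which a fish is caught if it is still alive, and $\partial$ means that it is left. A fishing mortality $F(t,u)$ corresponds to $\pi(dt|u)=F\exp(-\int_{t_0}^tF\,ds)\,dt$ on $I$. Plans that agree for almost every $u$ are identified.

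***Definition 1.*** A plan is *deterministic* if $\pi(\cdot|u)=\delta_{\tau(u)}$ for a Borel map $\tau$. It is *knife-edge* if, in addition, $\tau^{-1}(t)$ has at most one point for almost every $t\in I$. A plan is *nonselective* if it does not depend on $u$.

Every monotone $\tau$ is knife-edge. It describes a size limit that sweeps through the cohort.

## 2.2 Model uncertainty

The benchmark trait distribution $p$ has an almost everywhere positive density, also denoted by $p$. The actual distribution is a probability $q\ll p$, penalized by $\mu\mathbb D(q|p)$, where $\mu>0$ and $\mathbb D(q|p)=\int\ln(dq/dp)\,dq$. A smaller $\mu$ means stronger uncertainty aversion. Unlike in [6], the distortion is chosen once, because each fish keeps its trait.

## 2.3 Control objective

Let $\gamma\ge0$ be the cost per fish caught, and let $h(u)\ge0$ be the continuous terminal value of a survivor. For $t\in I$, set

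$$w(t,u)=nX_t(u)S_t(u),\qquad \ell(t,u)=-\gamma nS_t(u),$$

and set $w(\partial,u)=0$ and $\ell(\partial,u)=nh(u)S_T(u)$.

The landings form the measure $B(dt)=\int w(t,u)\pi(dt|u)q(du)$ on $I$. Let $B_t$ be the density of its absolutely continuous part. With $U(B)=\alpha B^\beta$, $\alpha>0$ and $0<\beta<1$, the objective is

$$J(\pi,q)=Y(\pi,q)+\iint\ell\,d\pi\,dq+\mu\mathbb D(q|p),\qquad Y(\pi,q)=\int_IU(B_t)\,dt.\tag{2}$$

The first two terms are bounded, and $J$ is concave in $\pi$. The *guarantee* of a plan is $M(\pi)=\inf_qJ(\pi,q)$. Define

$$\Phi^-=\sup_\pi M(\pi),\qquad \Phi^+=\inf_q\sup_\pi J(\pi,q).$$

A plan is *optimal* if it attains $\Phi^-$. The value $\Phi^+$ is the analogue of the value function of [6] and describes a manager who knows $q$. Let $\Phi^K$ and $\Phi^N$ be the suprema of $M$ over knife-edge and nonselective plans, respectively.

# 3. Mathematical analysis

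## 3.1 Value function

Put

$$k=\frac{\beta}{1-\beta},\qquad U^*(\lambda)=\sup_{B\ge0}\{U(B)-\lambda B\}=(1-\beta)\alpha(\alpha\beta/\lambda)^k.$$

A *price path* is a positive continuous function $\lambda$ on $I$, extended by $\lambda_\partial=0$. It determines

$$v_\lambda(u)=\max_{t\in I\cup\{\partial\}}\{\lambda_tw(t,u)+\ell(t,u)\},\qquad q_\lambda\propto e^{-v_\lambda/\mu}p,\tag{3}$$

$$\mathcal F(\lambda)=\int_IU^*(\lambda_t)\,dt-\mu\ln\int e^{-v_\lambda/\mu}\,dp.\tag{4}$$

***Proposition 1.*** *An optimal plan exists, and $\Phi^+=\min_\lambda\mathcal F(\lambda)$. Moreover, $J(\pi,q_\lambda)\le\mathcal F(\lambda)$ for all $\pi$ and $\lambda$, with equality if and only if*

*(a) for almost every $u$, $\pi(\cdot|u)$ is concentrated on the maximizers in (3);*

*(b) the landings of $(\pi,q_\lambda)$ are $(U')^{-1}(\lambda_t)\,dt$.*

Conditions (a) and (b) describe an optimal transport of traits to dates at market-clearing prices. In this formulation, size-dependent mortality leaves the minimization over distortions explicit.

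## 3.2 Optimality of knife-edge plans

***Theorem 1.*** *A knife-edge plan $\tau$ is optimal if and only if some price path satisfies (a), (b), and*

$$\lambda_{\tau(u)}\,w(\tau(u),u)\le k\mu\quad\text{for almost every }u.\tag{5}$$

*In that case $(\tau,q_\lambda)$ is a saddle point. In particular, no knife-edge plan is optimal if*

$$k\mu<\min_{t\in I,\,u}\ n\{\gamma S_t(u)+h(u)S_T(u)\}.\tag{6}$$

The consumer surplus $U(B)-BU'(B)$ is $1/k$ times the revenue. Hence (5) says that the surplus generated per unit of the cohort never exceeds $\mu$.

***Assumption 1.*** *We have $\gamma=0$ and $h=0$, and $w$ is $C^2$ on $I\times[0,1]$ with $\partial_uw>0$.*

***Assumption 2.*** *The function $t\mapsto\partial_u\ln w(t,u)$ is strictly increasing for every $u$, or strictly decreasing for every $u$.*

Under Assumption 1, Hölder's inequality shows that a homogeneous stock of trait $u$ has value

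$$V_u=\alpha\Big(\int_Iw(t,u)^kdt\Big)^{1-\beta}.$$

For $u=0$, this is attained by the probability density $\pi_0(t)\propto w(t,0)^k$. Also put $\omega=\max_{t\in I}w(t,1)/w(t,0)$ and

$$\Lambda(x)=\max_{0\le\vartheta\le1}\vartheta e^{-x\vartheta^{1/k}}=\begin{cases}e^{-x},&0\le x\le k,\\ e^{-k}(k/x)^k,&x\ge k,\end{cases}\tag{7}$$

$$\mathcal F^K(\lambda)=\int_IU^*(\lambda_t)\,dt-\mu\ln\int\Lambda(v_\lambda/\mu)\,dp.$$

***Theorem 2.*** *Under Assumptions 1 and 2, $\Phi^K=\min_\lambda\mathcal F^K(\lambda)$, and this minimization is convex in $\lambda^{-k}$. There is a number $\mu_c$ with*

$$(1-\beta)V_0\le\mu_c\le(1-\beta)\,\omega V_1$$

*such that the following hold.*

*(i) If $\mu\ge\mu_c$, then $\Phi^K=\Phi^-=\Phi^+$. The optimal plan is unique, knife-edge, and monotone.*

*(ii) If $\mu<\mu_c$, then $\Phi^K<\Phi^-<\Phi^+$.*

For small $\mu$, the failure extends to slot limits and all other deterministic rules.

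***Proposition 2.*** *Under Assumption 1, no deterministic plan is optimal when $\mu<(1-\beta)V_0$. As $\mu\to0$, deterministic plans guarantee at most $O(\mu\ln(1/\mu))$, whereas $\Phi^N\ge V_0$.*

## 3.3 Selectivity under strong uncertainty aversion

***Assumption 3.*** *The density $p$ is bounded, and $p(u)/u^{\nu-1}$ has a finite positive limit as $u\to0$ for some $\nu\ge1$. The function $\varepsilon_1(t)=\partial_u\ln w(t,0)$ is not constant.*

The limiting selectivity curve depends only on $\nu$. It is given by the next lemma.

***Lemma 1.*** *Let $\zeta$ have the gamma distribution with shape $\nu\ge1$ and scale one. There is a unique $a>0$ for which $L=(a+\zeta)/(a+\nu)$ satisfies $\mathbb E[(1+L)\ln L]=0$. Define*

$$\theta=\sqrt{2\,\mathbb E[L\ln L]},\qquad f(y)=\frac1\theta\ln\frac{a+y}{a+\nu}+\frac\theta2,\qquad C_\nu=(a+\nu)\theta.\tag{8}$$

*Then $\mathbb Ee^{sf(\zeta)}\le e^{s^2/2}$ for all real $s$. Among all functions with this property, $f$ is the unique maximizer of $\mathbb E[\zeta f(\zeta)]$, and the maximum is $C_\nu$.*

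Let $\bar\varepsilon_1$ and $\sigma$ be the mean and standard deviation of $\varepsilon_1$ under $\pi_0$. Set

$$\psi=\frac{\varepsilon_1-\bar\varepsilon_1}{\sigma},\qquad y=\frac{\beta V_0\bar\varepsilon_1}{\mu}\,u,\qquad\eta=\sqrt{\frac{\mu}{\beta(1-\beta)V_0}}.$$

Finally, let

$$\bar w(u)=\int_I\frac{w(t,u)}{w(t,0)}\pi_0(t)\,dt,\qquad P_\mu\propto e^{-\beta V_0\bar w/\mu}p.$$

The probability $P_\mu$ is the worst-case distribution for the plan $\pi_0$ when the utility is linearized at the smallest trait.

***Theorem 3.*** *Under Assumptions 1 and 3, the following hold as $\mu\to0$.*

*(i) The gain from selectivity is*

$$\Phi^--\Phi^N=\big(C_\nu+o(1)\big)\frac{\sigma}{\bar\varepsilon_1}\,\frac{\mu^{3/2}}{\sqrt{\beta(1-\beta)V_0}}.\tag{9}$$

*(ii) For each fixed $\rho\in[0,1)$, the plan*

$$\pi(dt|u)=\pi_0(t)\left[1+\rho\,\eta\,\psi(t)\big(f(y)-\mathbb E_{P_\mu}f\big)\right]dt\tag{10}$$

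*secures at least the fraction $\rho-o(1)$ of this gain.*

*(iii) Let $\pi_\mu$ be any optimal plans. For each continuous $\chi$ with $\int\chi\pi_0\,dt=0$, the function $u\mapsto\int_I\chi(t)\pi_\mu(dt|u)$ has norm $O(\sqrt\mu)$ in $L^2(P_\mu)$. Moreover,*

$$\Big\|\frac1\eta\int_I\psi(t)\,\pi_\mu(dt|u)-f(y)\Big\|_{L^2(P_\mu)}\to0.\tag{11}$$

***Remark 1.*** Larger fish are directed toward the dates at which their relative advantage $\varepsilon_1(t)$ is greatest. The sub-Gaussian inequality in Lemma 1 ensures that no distortion can exploit this sorting by more than its entropic cost. Statement (iii) concerns traits of order $\mu$, where $P_\mu$ is concentrated.

# 4. Application

The model fitted to *Plecoglossus altivelis altivelis* in [6] is (1) with a common rate $r$, a uniformly distributed $K$, and $I=[61,181]$. For a smooth $K$ with $K'>0$,

$$\partial_u\ln X_t=\frac{K'}{K^2}\left[\frac1{x_0(e^{rt}-1)}+\frac1K\right]^{-1}$$

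is positive and strictly increasing in $t>0$. If $R$ is smooth and nonincreasing, then $\partial_u\ln S_t=-\int_{t_0}^tR'(X_s)\partial_uX_s\,ds$ is nonnegative and nondecreasing in $t$. Hence, when $\gamma=h=0$, Assumptions 1 and 2 hold for every smooth mortality that does not increase with size.

Assumption 3 holds for the uniform benchmark and the three beta benchmarks used in [6]. For the uniform benchmark, $\nu=1$, and numerical evaluation of (8) gives $a\approx0.31$, $\theta\approx0.69$, and $C_1\approx0.91$.

The computations in [6] use $\alpha=0.05$, $\beta=1/2$, and $R=0.01$, with $n\le10$ in units of $10^4$ fish. Their penalty of $0.01$ per day corresponds to $\mu=1.2$ for a distortion lasting the whole season. Two consequences follow.

- With their values $\gamma=0.1$ and $h=1.5$, the right-hand side of (6) is $1.6e^{-1.2}n$. No knife-edge plan is optimal for $n\ge2.5$.
- With $\gamma=h=0$ and their 2022 growth parameters, $X_t(0)\ge33$ on $I$, so $(1-\beta)V_0>1.2\sqrt n$. No deterministic plan is optimal for $n\ge1$.

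The value of $\mu$ was chosen heuristically in [6], so these figures are illustrative.

# 5. Conclusions

For plans fixed in advance, knife-edge fishing is robustly optimal only when the surplus per unit of the cohort stays at or below the weight of the uncertainty penalty. Under Assumptions 1 and 2, this gives a single threshold, which is also where the minimax equality fails. Under Assumptions 1 and 3, strong uncertainty aversion leads to nearly nonselective fishing with a logarithmic correction. Uncertain heterogeneity alone can therefore justify spreading the harvest over sizes.

We have not determined the optimal plan at intermediate values $0<\mu<\mu_c$. Density dependence, recruitment, and adjustment of the gear during the season are outside the present model.

# Appendix A: Proofs

Below, $c$ and $C$ denote positive constants that may change from line to line.

### Proof of Proposition 1

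For a finite measure $B$ on $I$,

$$\int_IU(B_t)\,dt=\inf_\lambda\Big\{\int_IU^*(\lambda)\,dt+\int_I\lambda\,dB\Big\}.\tag{12}$$

The inequality "$\le$" follows from the definition of $U^*$, and a given $\lambda$ attains equality exactly when $B=(U')^{-1}(\lambda)dt$. For "$\ge$", truncate $U'(B_t)$ to $[1/i,i]$ and give it the value $1/i$ on a null set carrying the singular part. Approximate this function in $L^1(dt+B)$ by continuous functions with the same bounds, and let $i\to\infty$.

Identify plans with joint laws having trait marginal $p$. They form a weakly compact convex set. For any finite $q\ll p$, the landings and the linear term depend continuously on the plan, as one sees by approximating $dq/dp$ in $L^1(p)$ by continuous functions. By (12), $J(\cdot,q)$ and $M$ are upper semicontinuous. Hence an optimal plan exists.

Fan's minimax theorem [17] applies to a function that is continuous and affine on a compact convex set and convex in the other variable. For every finite $q\ll p$, it gives

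$$\max_\pi\Big\{Y(\pi,q)+\iint\ell\,d\pi\,dq\Big\}=\inf_\lambda\Big\{\int_IU^*(\lambda)\,dt+\int v_\lambda\,dq\Big\}.\tag{13}$$

The two braces agree exactly when (a) holds $q$-almost everywhere and (b) holds with $q$ in place of $q_\lambda$. The Gibbs formula

$$\min_q\Big\{\int v\,dq+\mu\mathbb D(q|p)\Big\}=-\mu\ln\int e^{-v/\mu}dp$$

now yields $\Phi^+=\inf\mathcal F$ and the equality criterion.

Along a minimizing sequence for $\mathcal F$, $\max\lambda$ is bounded above because $v_\lambda\ge c\max\lambda-C$. It is bounded below because $\int U^*(\lambda)\,dt$ is bounded. Replace $\lambda$ by

$$\bar\lambda_t=\min_u\frac{v_\lambda(u)-\ell(t,u)}{w(t,u)}\ge\lambda_t.$$

This preserves $v_\lambda$ and does not increase $\mathcal F$. The new paths are bounded and equicontinuous. They are bounded below by $\gamma/\max X$ if $\gamma>0$, and by $c\max\lambda$ if $\gamma=0$. The Arzelà–Ascoli theorem gives a minimizer. The same argument applies to $\mathcal F^K$. □

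### An auxiliary lemma

Call a plan *regular* if it has a density on $I$ lying between two positive constants. For each $q$, the supremum of $J(\cdot,q)$ may be taken over regular plans. To see this, divide $I$ into $i$ equal cells, spread each harvest date uniformly over its cell, and mix in the uniform plan with weight $1/i$. The new landing density is at least $1-o(1)$ times the cell average of the old landings. Jensen's inequality and the continuity of $\ell$ give the claim.

***Lemma A1.*** *Let $\pi$ be optimal and $\tilde\pi$ regular. There are distributions $q_i$ such that*

$$J(\pi,q_i)\to\Phi^-,\qquad\limsup_iJ(\tilde\pi,q_i)\le\Phi^-,$$

*and the landing densities $B^i_t$ of $(\pi,q_i)$ satisfy*

$$\limsup_i\big|\{t:B_t^i\le z\}\big|\le Cz^{1-\beta}\quad\text{for all }z>0.\tag{14}$$

*Proof.* Let $\delta=1/i$ and $\pi^\delta=(1-\delta)\pi+\delta\tilde\pi$. Choose $q_i$ with

$$J(\pi^\delta,q_i)\le\Phi^-+\delta^2\le J(\pi,q_i)+\delta^2.$$

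By concavity, $(1-\delta)J(\pi,q_i)+\delta J(\tilde\pi,q_i)\le\Phi^-+\delta^2$. Since $J(\pi,q_i)\ge\Phi^-$ and $J(\pi,q_i)-J(\tilde\pi,q_i)$ is bounded, the first two assertions follow.

We also have $Y(\pi^\delta,q_i)-(1-\delta)^\beta Y(\pi,q_i)\le C\delta$. The landing density of $\tilde\pi$ lies in $[c,C]$, so the left-hand side is at least $c\delta\int(B^i_t+C\delta)^{\beta-1}dt$. This proves (14). □

### Proof of Theorem 1

*Step 1: The role of (5).* Suppose that a knife-edge plan $\tau$ satisfies (a) and (b). Write $q=q_\lambda$ and $x(u)=\lambda_{\tau(u)}w(\tau(u),u)$.

Under a probability $\phi q$, the landing density is $B_t\,\phi(\tau^{-1}t)$. The image of $xq$ under $\tau$ is $\lambda_tB_t\,dt=\beta U(B_t)\,dt$. Thus $Y(\tau,\phi q)=\beta^{-1}\int x\phi^\beta dq$. Using $v_\lambda=x+\ell(\tau(\cdot),\cdot)$ and the definition of $q_\lambda$, we obtain

$$J(\tau,\phi q)-J(\tau,q)=\int\Big[\mu(\phi\ln\phi-\phi+1)-x\Big(\phi-1-\frac{\phi^\beta-1}{\beta}\Big)\Big]dq.\tag{15}$$

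The expression multiplying $-x$ is nonnegative. If $x\le k\mu$, the integrand is therefore at least

$$\frac{\mu}{1-\beta}\left[\phi^\beta-\phi+(1-\beta)\phi\ln\phi\right]\ge0,$$

where we used $\phi^{\beta-1}\ge1-(1-\beta)\ln\phi$. Hence $M(\tau)=J(\tau,q)=\mathcal F(\lambda)\ge\Phi^+$, and $(\tau,q)$ is a saddle point.

Suppose instead that $x\ge k(\mu+c)$ on a set of positive measure. Let $\phi=0$ on a subset of $q$-measure $s$, and let $\phi=1/(1-s)$ elsewhere. Then (15) is at most $-cs+O(s^2)$, so $M(\tau)<J(\tau,q)$.

It remains to show that optimality of a knife-edge plan forces $\Phi^-=\Phi^+$. Indeed, a minimizer $\lambda$ of $\mathcal F$ then gives

$$M(\tau)\le J(\tau,q_\lambda)\le\mathcal F(\lambda)=M(\tau),$$

from which (a), (b), and (5) follow.

*Step 2: Pointwise minimization.* Let $\tau$ be any knife-edge plan, and let $b_t$ be its landing density under $p$. Remove from $\{b>0\}$ a null set that carries the singular landings and contains all dates with several preimages. On the preimage of the remaining dates, put

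$$m(u)=\frac{w(\tau(u),u)}{b_{\tau(u)}},\qquad A(u)=m(u)\,U(b_{\tau(u)}),$$

and put $m=A=0$ elsewhere. The image of $mp$ under $\tau$ is Lebesgue measure on $\{b>0\}$. Therefore

$$J(\tau,\phi p)=\int j(u,\phi(u))\,dp,\qquad j(u,z)=A(u)z^\beta+\ell(\tau(u),u)z+\mu z\ln z.$$

If $A(u)=0$, then $j(u,\cdot)$ is strictly convex. Otherwise, it is first strictly concave and then strictly convex. For each real $\kappa$, the function $j(u,z)-\kappa z$ thus has at most one positive minimizer, and possibly the minimizer $0$.

Its smallest and largest minimizers $z^-_\kappa(u)$ and $z^+_\kappa(u)$ are nondecreasing in $\kappa$. They are bounded by $e^{(\kappa+C)/\mu}$ and tend to infinity with $\kappa$. Moreover, $z^-_\kappa$ and $z^+_\kappa$ are the left and right limits of this monotone family. Hence some $\kappa$ satisfies $\int z^-_\kappa dp\le1\le\int z^+_\kappa dp$. Since $p$ has no atoms, some selection of minimizers has integral one. Consequently,

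$$M(\tau)=\kappa+\int j_*\,dp,\qquad j_*(u)=\min_{z\ge0}\{j(u,z)-\kappa z\}\le0.\tag{16}$$

Write $\phi_*=z^+_\kappa$. Every minimizer lies in $\{0,\phi_*(u)\}$, and $\phi_*(u)$ is the only one when $A(u)=0$.

*Step 3: Identification of a saddle point.* Suppose that $\tau$ is optimal. Fix a regular $\tilde\pi$, and take $q_i=\phi_ip$ from Lemma A1. By (16), the nonnegative functions $j(u,\phi_i)-\kappa\phi_i-j_*$ tend to zero in $L^1(p)$. Along a subsequence, the distance from $\phi_i(u)$ to the set of minimizers therefore tends to zero almost everywhere.

Let $E_i=\{\phi_i<\phi_*/2\}$. Then, almost everywhere,

$$\phi_i1_{E_i}\to0,\qquad(\phi_i-\phi_*)1_{E_i^c}\to0,$$

and $1_{E_i}\to0$ on $\{A=0\}$. Since $B^i_t=b_t\phi_i(\tau^{-1}t)$, (14) gives $\limsup_i\int_{E_i}m\,dp\le Cz^{1-\beta}$ for every $z>0$. Thus $p(E_i)\to0$, and $\phi_i\to\phi_*$ in measure.

The entropies are bounded, so the convergence holds in $L^1(p)$, and $q_*=\phi_*p$ is a probability. Continuity of $Y(\tilde\pi,\cdot)$ and lower semicontinuity of entropy give $J(\tilde\pi,q_*)\le\Phi^-$. The distribution $q_*$ does not depend on $\tilde\pi$. Taking the supremum over regular plans yields $\Phi^+\le\Phi^-$.

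Finally, (b) requires that some fish are caught, and (a) gives $x(u)\ge\ell(\partial,u)-\ell(\tau(u),u)$ for them. Hence (6) contradicts (5). □

### Proof of Proposition 2

We have $Y(\pi_0,q)\ge V_0$ for all $q$, so $\Phi^N\ge V_0$. Suppose that a deterministic $\tau$ is optimal. Lemma A1 with $\tilde\pi=\pi_0$ gives $q_i$ with $J(\tau,q_i)\to M(\tau)$ and $\liminf Y(\tau,q_i)\ge V_0$.

Fix $q=q_i$. Let $N$ consist of $\partial$ and the atoms of the law of $\tau$ under $q$. Consider the $\sigma$-algebra of Borel sets $G$ whose part outside $\tau^{-1}(N)$ has the form $\tau^{-1}(E)$. On it, the three measures

$$q(G),\qquad\int_G\ln(dq/dp)\,dq,\qquad\int_EU(B_t)\,dt$$

have no atoms. By Lyapunov's convexity theorem, for any $s\in(0,1)$ some $G$ carries the fraction $s$ of each. Then

$$J(\tau,q(\cdot|G))-J(\tau,q)=-(1-s^{1-\beta})Y(\tau,q)+\mu\ln(1/s).$$

If $\mu<(1-\beta)V_0$, a fixed $s$ near one makes this at most $-c$ for all large $i$. This contradicts $J(\tau,q_i)\to M(\tau)$.

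For the second assertion, divide $I$ into $i$ equal cells and add the cell $\{\partial\}$. For any deterministic plan, some cell has a preimage of $p$-measure at least $1/(i+1)$. Conditioning on that preimage gives $M(\tau)\le Ci^{\beta-1}+\mu\ln(i+1)$. Take $i=\lceil\mu^{-1/(1-\beta)}\rceil$. □

### Proof of Theorem 2

*Step 1: Monotonicity and convexity.* Suppose that $t$ and $t'$ are maximizers in (3) for $u<u'$, respectively. Then

$$\frac{w(t',u')}{w(t',u)}\ge\frac{w(t,u')}{w(t,u)}.$$

By Assumption 2, the maximizers are ordered monotonically in $u$, and so are unique outside a countable set of traits. Thus (a) determines a unique plan, which is monotone and knife-edge.

The function $z\mapsto\Lambda(z^{-1/k})$ is $C^1$. With $x=z^{-1/k}$, its derivative is $e^{-x}x^{k+1}/k$ for $x\le k$ and is constant for $x\ge k$. It is therefore increasing and concave, and strictly concave where $x\le k$. Since $v_\lambda^{-k}=\min_{t\in I}\lambda_t^{-k}w^{-k}$, the integral $\int\Lambda(v_\lambda/\mu)\,dp$ is concave in $\lambda^{-k}$. Hence $\mathcal F^K$ is convex in $\lambda^{-k}$.

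*Step 2: $\Phi^K\le\min\mathcal F^K$.* Let $\tau$ be knife-edge, and use the notation of (16). For any price path and $0<\vartheta\le1$, the definition of $U^*$ at the price $\vartheta^{1/k}\lambda_{\tau(u)}$ gives

$$Az^\beta\le\vartheta^{-1}mU^*(\lambda_\tau)+\vartheta^{1/k}v_\lambda z,$$

where the first term on the right is zero if $m=0$. Insert this in the definition of $j_*$, use $j_*\le\vartheta j_*$, and optimize over $\vartheta$ with (7). The result is

$$j_*\le mU^*(\lambda_\tau)-\mu e^{\kappa/\mu-1}\Lambda(v_\lambda/\mu).$$

With $Z=\int\Lambda(v_\lambda/\mu)\,dp$, it follows that

$$M(\tau)\le\int_IU^*(\lambda)\,dt+\kappa-\mu e^{\kappa/\mu-1}Z\le\mathcal F^K(\lambda).$$

*Step 3: Attainment.* Let $\lambda$ minimize $\mathcal F^K$, and put $\tilde q=-Z^{-1}\Lambda'(v_\lambda/\mu)\,p$. The functional on the right of (13), with $q=\tilde q$, is convex in $\lambda^{-k}$ and has the same one-sided directional derivatives at $\lambda$ as $\mathcal F^K$. Hence $\lambda$ minimizes it.

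By (13) and Step 1, there is a knife-edge plan $\tau$ satisfying (a) that maps $v_\lambda\tilde q$ to $kU^*(\lambda)\,dt$. For another price path $\lambda'$, put $z=(\lambda'_\tau/\lambda_\tau)^{-k}$ and $x=v_\lambda/\mu$. Concavity gives

$$e^{-\lambda'_\tau w/\mu}\le\Lambda(xz^{-1/k})\le\Lambda(x)-\frac xk\Lambda'(x)(z-1).$$

Integrating, we find

$$\int e^{-\lambda'_\tau w/\mu}dp\le Z\Big[1+\frac1\mu\int_I\big(U^*(\lambda')-U^*(\lambda)\big)dt\Big].$$

By (12), the Gibbs formula, and $\ln(1+s)\le s$,

$$M(\tau)=\inf_{\lambda'}\Big\{\int_IU^*(\lambda')\,dt-\mu\ln\int e^{-\lambda'_\tau w/\mu}dp\Big\}\ge\mathcal F^K(\lambda).$$

Thus $\Phi^K=\min\mathcal F^K$, and a knife-edge plan attains it.

*Step 4: The dichotomy.* If $\Phi^K=\Phi^-$, Step 3 and Theorem 1 give $\Phi^-=\Phi^+$. Conversely, if $\Phi^-=\Phi^+$, Proposition 1 shows that every optimal plan satisfies (a) for a fixed minimizer of $\mathcal F$. It is then the unique plan of Step 1.

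Hence either the conclusion of (i) holds, in which case we call $\mu$ *good*, or both inequalities in (ii) are strict. We have $\mathcal F^K(\lambda)\le\mathcal F(\lambda)$, with equality exactly when $v_\lambda\le k\mu$. Therefore $\mu$ is good if and only if $\mathcal F^K$ has a minimizer with $v_\lambda\le k\mu$.

*Step 5: Larger values of $\mu$ remain good.* Put $\xi=\lambda/\mu$ and $Z(\xi)=\int\Lambda(v_\xi)\,dp$. Then

$$\mathcal F^K/\mu=c_\mu\int_I\xi^{-k}dt-\ln Z(\xi),\qquad c_\mu\propto\mu^{-k-1}.$$

Let $\mu_1<\mu_2$, let $\xi_1,\xi_2$ be corresponding minimizers, and suppose that $v_{\xi_1}\le k$. By the first-order conditions and convexity, $\xi_i$ also minimizes

$$d_i\int_I\xi^{-k}dt-Z(\xi),\qquad d_i=c_{\mu_i}Z(\xi_i).$$

We have $v_{\xi_1\vee\xi_2}=v_{\xi_1}\vee v_{\xi_2}$ and $v_{\xi_1\wedge\xi_2}\le v_{\xi_1}\wedge v_{\xi_2}$, so

$$Z(\xi_1\vee\xi_2)+Z(\xi_1\wedge\xi_2)\ge Z(\xi_1)+Z(\xi_2).$$

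Compare $\xi_i$ with $\xi_1\wedge\xi_2$ and $\xi_j$ with $\xi_1\vee\xi_2$, where $\{i,j\}=\{1,2\}$. Adding the two comparisons gives $(d_j-d_i)\int(\xi_j^{-k}-\xi_i^{-k})_+dt\le0$. Thus $d_i<d_j$ implies $\xi_i\le\xi_j$.

Suppose that $d_2\ge d_1$. Then $Z(\xi_2)>Z(\xi_1)$, which rules out $\xi_1\le\xi_2$ and so forces $d_1=d_2$. Both paths then minimize the same convex functional, and $Z$ is affine on the segment joining $\xi_1^{-k}$ and $\xi_2^{-k}$. However, $v_{\xi_2}<v_{\xi_1}\le k$ on a set of positive measure, which contradicts the strict concavity in Step 1. Hence $d_2<d_1$, so $\xi_2\le\xi_1$ and $\mu_2$ is good.

*Step 6: The endpoint.* Both $\Phi^K$ and $\Phi^+$ are nondecreasing in $\mu$, and their ratios to $\mu$ are nonincreasing. They are therefore continuous, and the set of good values is closed. Proposition 2 excludes $\mu<(1-\beta)V_0$.

For a minimizer $\lambda$ of $\mathcal F$, a best response to $q_\lambda$ satisfies (a) and (b). Hence $\int v_\lambda dq_\lambda=\beta Y\le\beta V_1$, and $v_\lambda\le\omega v_\lambda(0)\le\omega\beta V_1$. By Theorem 1, every $\mu\ge(1-\beta)\omega V_1$ is good. □

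### Proof of Lemma 1

The function $\mathbb E[(1+L)\ln L]$ is continuous in $a\ge0$. At $a=0$ it equals $2\Gamma'(\nu)/\Gamma(\nu)+1/\nu-2\ln\nu$, which is negative by the standard bound $\Gamma'(\nu)/\Gamma(\nu)<\ln\nu-1/(2\nu)$. For large $a$ it is positive, because $(2+x)\ln(1+x)=2x+x^3/6+O(x^4)$ on $x\ge-1/2$ and $\mathbb E(\zeta-\nu)^3=2\nu$. Hence a root $a>0$ exists.

At a root, $\mathbb E[L\ln L]=-\mathbb E\ln L=\theta^2/2$. It follows that

$$\mathbb Ef=0,\qquad e^{\theta f}=e^{\theta^2/2}L,\qquad\mathbb E[Lf]=\theta.\tag{17}$$

Thus $\Psi(s)=\mathbb Ee^{sf(\zeta)}-e^{s^2/2}$ has zeros of multiplicity at least two at $0$ and at $\theta$.

The function $\Psi$ is the two-sided Laplace transform of the density of $f(\zeta)$ minus the standard normal density. This difference is negative for $x<f(0)$. For $z=\theta(x-f(0))>0$, the logarithm of the ratio of the two densities is

$$(\nu-1)\ln(1-e^{-z})-ae^z+\text{a quadratic polynomial in }z.$$

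If $\nu=1$, its third derivative is negative, so it has at most three zeros. One more sign change may occur at $z=0$. If $\nu>1$, its fourth derivative is negative, since $\ln(1-e^{-z})=-\sum_{i\ge1}e^{-iz}/i$. It then has at most four zeros and tends to $-\infty$ at $z=0$.

In both cases, the difference of the densities changes sign at most four times. By Descartes' rule [16], the number of real zeros of its Laplace transform, counted with multiplicity, is at most the number of sign changes. So $\Psi$ has exactly the two double zeros and does not change sign. Since $f$ is bounded below, $\Psi$ is negative near $-\infty$. Hence $\Psi\le0$.

Let $g$ be another function satisfying the sub-Gaussian bound. Then $\mathbb Eg=0$ and $\mathbb E[Le^{\theta(g-f)}]\le1$. Jensen's inequality gives $\mathbb E[Lg]\le\theta$, with equality only if $g=f$ almost everywhere. Since $\mathbb E[\zeta g]=(a+\nu)\mathbb E[Lg]$, this proves the extremal property. Different roots would give different maximizers, so $a$ is unique. □

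### Proof of Theorem 3

Write $P=P_\mu$ and $\epsilon=\sigma\eta/\bar\varepsilon_1$, which is a constant multiple of $\sqrt\mu$. Set

$$\Phi_0=V_0-\mu\ln\int e^{-\beta V_0(\bar w-1)/\mu}dp.$$

Then $\Phi_0\to V_0$, and for every $q$,

$$V_0+\beta V_0\,\mathbb E_q(\bar w-1)+\mu\mathbb D(q|p)=\Phi_0+\mu\mathbb D(q|P).\tag{18}$$

We have $\bar w-1=\bar\varepsilon_1u+O(u^2)$ and $\bar w-1\ge cu$. Hence the density of $y$ under $P$ converges to that of $\zeta$ and is dominated by $Cy^{\nu-1}e^{-cy}$.

*Step 1: Lower bound.* Fix $\rho\in[0,1)$, and let $\pi$ be the plan (10). It is well defined for small $\mu$, since $\int\psi\pi_0\,dt=0$ and $\eta|f|=O(\sqrt\mu\ln(1/\mu))$. Put $f_\mu=f-\mathbb E_Pf$.

The second derivative of $\ln\mathbb E_Pe^{sf_\mu}$ converges locally uniformly to that of $\ln\mathbb Ee^{sf(\zeta)}$. For large $|s|$, the domination above gives $\ln\mathbb E_Pe^{sf_\mu}\le C|s|\ln|s|$. Lemma 1 therefore yields $\ln\mathbb E_Pe^{sf_\mu}\le(1+o(1))s^2/2$, uniformly in $s$. Writing $D=\mathbb D(q|P)$, the Gibbs formula gives

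$$(\mathbb E_qf_\mu)^2\le(2+o(1))D,\qquad\bar u:=\mathbb E_qu\le C\mu(1+D).\tag{19}$$

Let $\hat B_t=B_t/(w(t,0)\pi_0(t))$. Then

$$Y=V_0\int_I\hat B_t^\beta\pi_0\,dt,\qquad\hat B_t=1+\rho\eta\psi(t)\,\mathbb E_qf_\mu+O(\bar u).$$

Also $\hat B_t\ge(1-o(1))(1+c\bar u)$. Hence there is $\delta_\mu\to0$ such that $J(\pi,q)\ge\Phi_0+\mu$ whenever $\bar u>\delta_\mu$.

For $\bar u\le\delta_\mu$, $\hat B$ tends uniformly to one. Expand $\hat B^\beta$ to second order and use (18). This gives

$$\frac{J(\pi,q)-\Phi_0}{\mu}\ge D+\rho\epsilon\,\mathbb E_qW-\frac{1+o(1)}2\Big(\rho|\mathbb E_qf_\mu|+\frac{C\bar u}{\sqrt\mu}\Big)^2,$$

where $W=yf_\mu(1+O(u))$ does not depend on $q$.

Treating $D\le1$ and $D>1$ separately in (19), we get $\bar u^2/\mu\le C\mu+o(1)D$. Because $\rho<1$, the right-hand side is therefore at least $c_\rho D+\rho\epsilon\,\mathbb E_qW-C\mu$ for some $c_\rho>0$. The Gibbs formula then gives

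$$c_\rho D+\rho\epsilon\,\mathbb E_qW\ge-c_\rho\ln\mathbb E_Pe^{-\rho\epsilon W/c_\rho}=\rho\epsilon\,\mathbb E_PW+O(\mu\ln^2(1/\mu)).$$

Since $\mathbb E_PW\to C_\nu$,

$$M(\pi)\ge\Phi_0+\mu\epsilon\,(\rho C_\nu-o(1)).\tag{20}$$

*Step 2: A bound for arbitrary plans.* Let $\pi$ be any plan, and put $\Delta=(M(\pi)-\Phi_0)/\mu$. For continuous $\chi$ with mean zero and variance one under $\pi_0$, define

$$g_\chi(u)=\frac1\eta\int_I\chi(t)\,\pi(dt|u),\qquad g=g_\psi.$$

Apply the inequality $\hat B^\beta\le(1-\beta)\hat\lambda^{-k}+\beta\hat\lambda\hat B$ with $\hat\lambda=1-(1-\beta)\eta s\chi$, for $s$ in a bounded set. We have

$$(1-\beta)V_0\int_I\hat\lambda^{-k}\pi_0\,dt=(1-\beta)V_0+\frac{\mu s^2}2+O(\eta^3|s|^3),$$

$$\hat\lambda_t\frac{w(t,u)}{w(t,0)}=\bar w(u)+\sigma u\psi(t)-(1-\beta)\eta s\chi(t)+O(u^2+\eta|s|u).$$

Integrate the second identity against $\pi$ and $q$, noting that $\pi(I|u)\le1$. With (18), this yields, for every $q$,

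$$\Delta\le\mathbb D(q|P)+\frac{s^2}2+\mathbb E_q\left[\epsilon yg-sg_\chi+\mathcal R_s\right],\tag{21}$$

where $\mathcal R_s=C\{\mu y^2+\sqrt\mu\,|s|(y+s^2)\}$. Minimizing over $q$ gives

$$\mathbb E_P\exp(sg_\chi-\epsilon yg-\mathcal R_s)\le\exp(s^2/2-\Delta).\tag{22}$$

For a nonselective plan, $g$ is constant. Taking $\chi=\psi$, $q=P$, and $s=\epsilon\,\mathbb E_Py$ in (21) gives $\Delta\le C\mu$. Together with (20) for $\rho=0$, this shows that

$$\Phi^N=\Phi_0+o(\mu^{3/2}).\tag{23}$$

*Step 3: Moment bounds.* From now on $\pi$ is optimal, so $\Delta\ge0$ for small $\mu$ by (20). On $\Omega=\{y\le\mu^{-1/4}\}$, both $\epsilon y$ and $\mathcal R_s$ tend uniformly to zero. Taking $\chi=\psi$ and $s=\pm1$ in (22) gives

$$\mathbb E_P\big[e^{|g|/2};\Omega\big]\le C.$$

For general $\chi$, (22) and the Cauchy–Schwarz inequality then give $\mathbb E_P[e^{|g_\chi|/2};\Omega]\le C$.

The probability $P(\Omega^c)$ decays faster than every power of $\mu$, while $|g_\chi|\le C/\sqrt\mu$. Hence every moment of $g_\chi$ under $P$ stays bounded. This proves the first assertion of (iii).

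*Step 4: Upper bound.* Define the probability

$$Q=\frac{a+y}{a+\mathbb E_Py}\,P.$$

Then $\mathbb D(Q|P)\to\theta^2/2$. Apply (21) with $\chi=\psi$, first with $(q,s)=(P,-a\epsilon)$ and then with $(q,s)=(Q,\theta)$. Using Step 3, we get

$$\Delta\le\epsilon\,(a+\mathbb E_Py)\,\mathbb E_Qg+C\mu,\qquad0\le\Delta\le\theta^2-\theta\,\mathbb E_Qg+o(1).$$

Thus $\Delta\le\epsilon(C_\nu+o(1))$. Letting $\rho\uparrow1$ in (20) gives the matching lower bound. With (23), this proves (i) and (ii). It also shows that $\mathbb E_Qg\to\theta$.

*Step 5: The profile.* Put $H=(\theta-\epsilon y)g-\theta f$. By (17), Step 3, and Step 4, $\mathbb E_Q[H;\Omega]\to0$. By (22) with $\chi=\psi$ and $s=\theta$, we have $\mathbb E_Q[e^H;\Omega]\le1+o(1)$. Therefore

$$\mathbb E_Q\big[e^H-1-H;\Omega\big]\to0.$$

The integrand is nonnegative and is bounded away from zero outside every neighborhood of $H=0$. Hence $H\to0$ in $Q$-probability. Since $P\le CQ$, it follows that $g-f\to0$ in $P$-probability. The moment bounds of Step 3 upgrade this to (11). □
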